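# The cost of recentring in the interactive weighted Tchebycheff procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Steuer and Choo draws random weights from a box centred at the defining weight of the criterion vector last selected. We show that this centring rules out a uniform geometric rate of convergence, whatever the contraction rule, the filter and the decision-maker's selections. Suppose there are $k\ge3$ objectives, scaled to $[0,1]$, and weights are drawn uniformly from boxes with equal sides. Then reaching utility within $\varepsilon$ of the optimum takes $\Omega(\varepsilon^{-\lfloor (k-1)/2\rfloor})$ draws in the worst case, even for linear programs with linear utility. The exponent is exact for the lexicographic program with a strictly dominating ideal vector: a rule that knows the optimum attains it on every convex problem. In the same setting the exponent for discrete problems is $k-1$, while without recentring such a rule needs only $O(\log(1/\varepsilon))$ draws.

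*Key words:* Multiple Objective Programming, Interactive Procedures, Tchebycheff Metrics, Random Search, Lower Bounds.

## 1. Introduction

This paper determines how fast the interactive procedure of Steuer and Choo [10] can be made to converge on the program

$$\max\{f_1(x)=z_1\},\ \dots,\ \max\{f_k(x)=z_k\}\quad\text{s.t. }x\in S,$$

where $k\ge3$. The set $Z$ of feasible criterion vectors is assumed compact and scaled to lie in $[0,1]^k$. Let $N$ be its set of nondominated vectors.

Throughout, $\|\cdot\|$ is the maximum norm. A utility function $U$ is *admissible* if it is concave, coordinatewise increasing and 1-Lipschitz. If $y\in N$ maximizes $U$ over $Z$, then $z\in Z$ is *$\varepsilon$-optimal* when $U(z)\ge U(y)-\varepsilon$. We take $0<\varepsilon\le1/2$.

Each iteration of the procedure draws weights from a box, filters them, solves the resulting Tchebycheff programs and asks the decision-maker to select a solution. Step 10 of [10] then replaces the weight that produced the selection by its *defining weight*, the one whose isoquant has its vertex at the selection. The next box is centred there and is narrower by a convergence factor $r$. We call this replacement *recentring*.

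A volume heuristic [10, (6.1)] recommends $r\ge p^{-1/k}$ for samples of size $p$. This suggests that on the order of $\log(1/\varepsilon)$ iterations might suffice. We allow the widths, the filter and the selections to be chosen in any way, with full knowledge of $Z$ and $U$. Put

$$\gamma=\lfloor (k-1)/2\rfloor .$$

The worst-case expected number of draws that the best rule needs to generate an $\varepsilon$-optimal vector is then as follows.

| Problems | Centre of the box | Draws |
|---|---|---|
| finite or general compact $Z$ | defining weight of a generated vector | $\Theta(\varepsilon^{-(k-1)})$ |
| polyhedral or convex $Z$ | defining weight of a generated vector | $\Theta(\varepsilon^{-\gamma})$ |
| compact $Z$ | any weight drawn earlier | $O(\log(1/\varepsilon))$ |

The second line is the main result. The lower bounds hold for both the augmented and the lexicographic program. The upper bounds are for the lexicographic program with an ideal vector strictly above $Z$, and their rules know $y$. They measure exactly the obstruction created by the sampling mechanism.

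Steuer and Choo, building on Bowman [2], show that every nondominated vector is returned by some weight. Helfrich et al. [5] describe the set of such weights in the discrete case. Reeves and MacLeod [9] and Luque, Ruiz and Steuer [8] study variants that use reservation levels. We know of no earlier polynomial lower bound for the original sampling scheme under arbitrary contraction rules.

The closest results concern direct search. Jägersküpper [6] bounds the speed of isotropic sampling under any step-size rule, but his bound is compatible with geometric convergence. Descent methods are known to stall on nonsmooth ridges [7]. Our bound does not assume descent, since inferior vectors may be selected on purpose. Recentring resembles the Lamarckian update of evolutionary computation, whose running time on bit strings is compared with that of the Baldwinian update in [1].

Section 2 specifies the procedures. Sections 3 and 4 give the lower bounds for discrete and polyhedral problems, and Section 5 gives the matching procedure for convex problems. Convergence factors are discussed in Section 6. Section 7 contains an example and Section 8 some concluding remarks.

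## 2. Defining weights and recentring procedures

Let $e$ be the vector of ones and $e^1,\dots,e^k$ the unit vectors. The ideal criterion vector is $z^*=(1+\eta)e$, where $0\le\eta\le1$. In our examples every objective ranges from 0 to 1 on $N$, so $\eta$ is the offset used in [10]. For criterion vectors $z,z'$ we write $u=z^*-z$ and $u'=z^*-z'$.

Let $\bar\Lambda=\{\lambda\ge0\mid e^T\lambda=1\}$. For $\lambda\in\bar\Lambda$, the *augmented program* minimizes $\max_i\lambda_iu_i+\rho\,e^Tu$ over $Z$, with any $\rho>0$. The *lexicographic program* minimizes $\max_i\lambda_iu_i$ and then $e^Tu$. Let $\tau(\lambda)$ be the vector returned, with ties broken measurably. For both programs $\tau(\lambda)\in N$, and

$$z'=\tau(\lambda),\quad z\in Z,\quad e^Tz\ge e^Tz'\quad\Longrightarrow\quad\max_i\lambda_iu_i'\le\max_i\lambda_iu_i.\tag{2.1}$$

For the lexicographic program the condition on the sums is unnecessary.

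The *defining weight* $\lambda(z)\in\bar\Lambda$ has components proportional to $1/u_i$. When $\eta=0$ we put $\lambda(e^l)=e^l$, as in [10]. No other case with a zero component of $u$ will occur.

For $0<h\le1$, the *box* $W(\lambda,h)$ consists of the weights whose $i$th component, for every $i$, lies in the interval of length $h$ centred at $\lambda_i$. An interval that protrudes from $[0,1]$ is slid back inside. The box contains all weights within $h/2$ of $\lambda$, and only weights within $h$.

We measure sets of weights by Lebesgue measure in their first $k-1$ components. For $d\le1$, the weights within $d$ of $\lambda$ include $(1-d)\lambda+d\bar\Lambda$, so they have measure at least $d^{k-1}/(k-1)!$. Hence

$$\frac{(h/2)^{k-1}}{(k-1)!}\le|W(\lambda,h)|\le h^{k-1}.\tag{2.2}$$

A *recentring procedure* makes a sequence of draws, and a draw $\lambda'$ *generates* $\tau(\lambda')$. The first draw is uniform on $\bar\Lambda$. Before each later draw the procedure chooses a previously generated vector $z$ and a width $h$, and it then draws uniformly from $W(\lambda(z),h)$. The choices may be randomized and may depend measurably on $Z$, $U$ and the entire history. Drawn weights are almost surely positive, and we assume that they are.

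The procedure of [10] with uniform sampling is of this kind, with $100k$ draws per iteration. We credit it even with the solutions for weights that its filter discards.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$ in lower bounds, and only on $k$ and $\eta$ in upper bounds.

**Lemma 2.1.** *Let $\eta>0$ and use the lexicographic program. If $z\in Z$ and $\|\lambda'-\lambda(z)\|\le d$, then $\tau(\lambda')\ge z-Cd\,e$.*

**Proof.** Put $\lambda=\lambda(z)$ and $z'=\tau(\lambda')$, and let $\alpha$ be the common value of the $\lambda_iu_i$. All deviations are at most 2, so

$$\lambda_ju_j'\le\lambda_j'u_j'+2d\le\max_i\lambda_i'u_i+2d\le\alpha+4d.$$

Divide by $\lambda_j\ge\eta/(2k)$. ∎

## 3. Bounds for the discrete case

On discrete problems, no recentring procedure improves the worst-case order obtained by sampling all of $\bar\Lambda$.

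**Theorem 3.1.** (a) *For all sufficiently small $\varepsilon$ there are a set $Z$ of $2k+1$ vectors and an admissible $U$ with the following property. For either program and any $\eta\in[0,1]$, every recentring procedure generates an $\varepsilon$-optimal vector within $T$ draws with probability at most $CT\varepsilon^{k-1}$.*

(b) *For the lexicographic program with $\eta>0$, any compact $Z$ and any admissible $U$, uniform draws from $\bar\Lambda$ generate an $\varepsilon$-optimal vector after at most $C\varepsilon^{-(k-1)}$ draws in expectation.*

**Proof.** (a) Let $\delta=3\varepsilon$. Let $Z$ consist of $y=\frac34e$, the unit vectors, and

$$q^i=y-\delta e^i+\tfrac1{16}(e-e^i),\qquad 1\le i\le k.$$

Take $U(z)=(1-\delta)\min_iz_i+(\delta/k)e^Tz$. Every vector other than $y$ has utility at most $U(y)-\delta/2$, so only $y$ is $\varepsilon$-optimal.

Suppose $\tau(\lambda)=y$, and put $\bar u=\frac14+\eta$. Since $e^Tq^i>e^Ty$, (2.1) says that some weighted deviation of $q^i$ is at least $\bar u\max_l\lambda_l$. Only the $i$th can be that large. Thus $\lambda_i(\bar u+\delta)\ge\bar u\max_l\lambda_l$ for every $i$, which gives $\|\lambda-e/k\|\le4\delta$.

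The defining weights of the other $2k$ vectors are at distance at least $c$ from $e/k$. For small $\delta$, a box centred at one of them can therefore produce $y$ only if $h\ge c/2$. By (2.2), it then does so with probability at most $C\delta^{k-1}$. Summing over the draws proves (a).

(b) By Lemma 2.1, every weight within $c\varepsilon$ of $\lambda(y)$ generates an $\varepsilon$-optimal vector. These weights have measure at least $c\varepsilon^{k-1}$. ∎

## 4. A lower bound for polyhedral feasible regions

In a convex problem the procedure can approach $y$ through intermediate nondominated vectors. We construct a problem on which steps of every length make little progress.

Let $m=\gamma+1$, $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,k\}$. Then $|B|$ is $\gamma$ or $\gamma+1$. Let $1_A$ and $1_B$ be the indicator vectors of these sets. For $0<\delta\le1/(32(m+2))$ put

$$y=\tfrac34e,\qquad v^i=y+\delta\bigl(1_A-(m+1)e^i\bigr)+\tfrac1{16}\bigl(1_B+e^{m+i}\bigr),\quad i\in A,$$

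where $e^{m+i}=0$ if $m+i>k$. Consider the multiple objective linear program

$$\begin{aligned}\max\quad& z=x_0y+\sum_{i\in A}x_iv^i+\sum_{l=1}^kw_le^l,\\ \text{s.t.}\quad& x_0+\sum_{i\in A}x_i+\sum_{l=1}^kw_l=1,\qquad x_0,\,x_i,\,w_l\ge0,\end{aligned}\tag{4.1}$$

with the admissible linear utility function

$$U(z)=\Bigl(1-\frac\delta m\Bigr)\frac1m\sum_{i\in A}z_i+\frac\delta m\cdot\frac1{|B|}\sum_{j\in B}z_j .$$

The $A$-components of $v^i-y$ sum to $-\delta$, and its $B$-components are at most $1/8$. Hence $U(v^i)\le U(y)-\delta/(2m)$. Also $U(e^l)\le1/2$. Thus $y$ is the unique optimal vector, and

$$U(y)-U(z)\ge(1-x_0)\,\delta/(2m).\tag{4.2}$$

**Lemma 4.1.** *Let $z\in N$ be represented as in (4.1).*

(a) *If $x_0>0$, then $w=0$.*

(b) *If $x_0=0$, then $z_l-z_i\ge1/64$ for some index $l$ and some $i\in A$.*

(c) *If $x_0>0$ and $z=\tau(\lambda)$ with $\lambda>0$, then $\lambda_iu_i=\max_l\lambda_lu_l$ for every $i\in A$.*

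**Proof.** (a) Suppose $w_l>0$, and let $v=\sum_{i\in A\setminus\{l\}}(v^i-y)$. Whether $l$ is in $A$ or in $B$, we have $v_l\ge\delta$ and $v_j\ge-2\delta$ for all $j$. Therefore

$$(y-e^l)+v/(3\delta)>0.$$

This direction is feasible because $w_l>0$ and $x_0>0$, contradicting $z\in N$.

(b) At most one $w_l$ is positive, since $e^l+e^{l'}<2y$ for $l\ne l'$. So $z=(1-\theta)v+\theta e^l$ for some $l$, some $\theta\in[0,1]$ and some convex combination $v$ of the $v^i$. The $A$-components of $v$ lie in $[\frac34-m\delta,\frac34+\delta]$, and its $B$-components are at least $\frac{13}{16}$.

Choose $i\in A\setminus\{l\}$. If $l\in B$, then $z_l-z_i\ge\frac1{16}-\delta\ge\frac1{32}$. If $l\in A$, then for any $j\in B$,

$$(z_l-z_i)+(z_j-z_i)\ge\theta+(1-\theta)\bigl(\tfrac1{16}-(m+2)\delta\bigr)\ge\tfrac1{32},$$

and one of the two differences is at least $1/64$.

(c) Suppose $\lambda_iu_i$ is below the maximum for some $i\in A$. Transfer a small amount from $x_0$ to $x_i$. Every objective except the $i$th strictly increases, and so does $e^Tz$. Both $\max_l\lambda_lu_l$ and $e^Tu$ decrease, which is impossible for either program. ∎

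Let $K$ be the convex hull of $y,v^1,\dots,v^m$. Its points are $z=y+\sum_ix_i(v^i-y)$, where $x$ ranges over

$$X=\Bigl\{x\in R^m\ \Big|\ x\ge0,\ \sigma:=\sum_ix_i\le1\Bigr\}.$$

They satisfy

$$z_i=\tfrac34+\delta\bigl(\sigma-(m+1)x_i\bigr)\quad(i\in A),\qquad z_{m+j}=\tfrac34+\tfrac1{16}(\sigma+x_j)\quad(m+j\in B).\tag{4.3}$$

In particular, on $K$ we have

$$\sigma/32\le e^T(z-y)\le k\sigma/16,\qquad\|z-y\|\le\sigma/8,\qquad 1/8\le u_l\le2\ \text{ for all }l.\tag{4.4}$$

We use a potential function, as in drift analysis [4]. Let $\psi_0=2^{-14}$ and

$$\psi(z)=\begin{cases}\min\{\psi_0,\ e^T(z-y)\}&\text{if }z\in K,\\ \psi_0&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *Let $z\in N$ and $0<h\le1$. Let $\lambda'$ be uniform on $W(\lambda(z),h)$, and let $z'=\tau(\lambda')$. Then*

$$E\max\{0,\psi(z)-\psi(z')\}\le C\min\{\delta^\gamma,h\}.$$

**Proof.** Write $\lambda=\lambda(z)$, and let $G$ be the event $\psi(z')<\psi(z)$. On $G$ we have $z'\in K$. By (4.4), its coordinate vector $x'\in X$ has sum less than 1, and $\|z'-y\|\le2^{-12}$. Lemma 4.1(c) therefore gives

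$$\Bigl(\frac{\lambda_2'}{\lambda_1'},\dots,\frac{\lambda_m'}{\lambda_1'}\Bigr)=\Bigl(\frac{u_1'}{u_2'},\dots,\frac{u_1'}{u_m'}\Bigr)=:\Phi(x').$$

By (4.3) and (4.4), the map $\Phi:X\to R^\gamma$ is $C\delta$-Lipschitz.

For any compact $F\subset R^\gamma$,

$$P\bigl\{(\lambda_2'/\lambda_1',\dots,\lambda_m'/\lambda_1')\in F\bigr\}\le C|F|\,h^{-\gamma}.\tag{4.5}$$

To see this, fix $\lambda_1'$ and $\lambda_{m+1}',\dots,\lambda_{k-1}'$. These $k-1-\gamma$ components range over intervals of length $h$. The remaining $\gamma$ components must lie in $\lambda_1'F$, which has measure at most $|F|$. Now integrate and apply (2.2).

*Case 1: $z\in K$.* On $G$ we have $e^Tz'<e^Tz$, so (2.1) applies. Let $\alpha$ be the common value of the $\lambda_ju_j$. As in Lemma 2.1, $\lambda_ju_j'\le\alpha+4h$. By (4.4), $\lambda_j\ge1/(16k)$, and hence $z'\ge z-64kh\,e$. Together with $e^Tz'<e^Tz$ this gives

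$$\psi(z)-\psi(z')\le e^T(z-z')\le Ch,\qquad\|z'-z\|\le Ch.$$

The linear map $x\mapsto(\sigma+x_j)_{j=1}^{\gamma}$ from $R^{\gamma+1}$ to $R^\gamma$ has rank $\gamma$ and does not depend on $\delta$. By the second part of (4.3), $x'$ therefore lies within $Ch$ of a fixed line, namely the translate of the kernel through the coordinate vector of $z$.

The part of $X$ within $Ch$ of that line can be covered by $C/h$ sets of diameter $h$. Its image under $\Phi$ thus has measure at most $Ch^{-1}(\delta h)^\gamma$. By (4.5),

$$P(G)\le C\delta^\gamma/h .$$

Since the decrease on $G$ is at most $Ch$, the lemma follows in this case.

*Case 2: $z\notin K$.* By Lemma 4.1(a) and (b), $u_i\ge u_l+1/64$ for some $i\in A$ and some $l$. Since $u_l\le2$,

$$\lambda_l\ge(1+2^{-7})\lambda_i.$$

This also holds when $\eta=0$ and $z$ is a unit vector, for then $\lambda_i=0$.

On $G$, the product $\lambda_i'u_i'$ is the largest weighted deviation of $z'$. With (4.4) and $\|z'-y\|\le2^{-12}$, this yields

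$$\lambda_l'\le(1+2^{-8})\lambda_i',\qquad\lambda_i'\ge1/(16k).$$

These inequalities force $\|\lambda'-\lambda\|\ge c$. So $G$ can occur only if $h\ge c$. In that event (4.5), with $F=\Phi(X)$, gives $P(G)\le C\delta^\gamma$. The decrease is at most $\psi_0\le Ch$, and the lemma follows. ∎

**Theorem 4.3.** *Apply any recentring procedure to (4.1), with either program and any $\eta\in[0,1]$. Let $h_n$ be the width used for draw $n$, with $h_1=1$. Except with probability at most*

$$C\,E\sum_{n=1}^T\min\{\delta^\gamma,h_n\},\tag{4.6}$$

*every vector $z$ generated by the first $T$ draws satisfies*

$$U(y)-U(z)\ge c\delta\qquad\text{and}\qquad\|z-y\|\ge c.$$

**Proof.** Let $\Psi_0=\psi_0$, and let $\Psi_n$ be the least value of $\psi$ among the first $n$ generated vectors. Regard the first draw as a draw from $W(\lambda(e^1),1)=\bar\Lambda$. The vector $z$ that centres draw $n$ then always has $\psi(z)\ge\Psi_{n-1}$. By Lemma 4.2,

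$$E(\Psi_{n-1}-\Psi_n)\le C\,E\min\{\delta^\gamma,h_n\}.$$

Summing over $n$ and using Markov's inequality, we bound $P\{\Psi_T<\psi_0/2\}$ by (4.6).

Now let $z\in N$ have $\psi(z)\ge\psi_0/2$. If $z\in K$, then $\|z-y\|\ge\psi_0/(2k)$, and $1-x_0=\sigma\ge c$ by (4.4). If $z\notin K$, then $x_0=0$ and $\|z-y\|\ge1/128$ by Lemma 4.1. In both cases (4.2) gives the loss of utility. ∎

**Corollary 4.4.** *For all sufficiently small $\varepsilon$ there is a multiple objective linear program, with an admissible linear utility, on which every recentring procedure generates an $\varepsilon$-optimal vector within $T$ draws with probability at most $CT\varepsilon^\gamma$. The expected number of draws needed is at least $c\varepsilon^{-\gamma}$.*

**Proof.** Take $\delta$ to be a sufficiently large constant multiple of $\varepsilon$. ∎

## 5. A matching procedure for convex problems

In this section $Z$ is convex, $\eta>0$, and the lexicographic program is used.

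We work with logarithms of deviations. Let $\Xi=\{\ln(z^*-z)\mid z\in Z\}$, with logarithms taken componentwise, and identify each criterion vector with its point in $\Xi$. Each component varies over $\Xi$ by at most $L=\ln((1+\eta)/\eta)\ge\ln2$.

For $q\in R^k$, let $\Lambda(q)$ be the weight with components proportional to $\exp(-q_i)$, and let $\pi(q)\in\Xi$ be the point it generates. Both are unchanged when a multiple of $e$ is added to $q$. For $\xi\in\Xi$, the weight $\Lambda(\xi)$ is the defining weight. The Jacobian of $\Lambda$ has absolute row sums $2\Lambda_i(1-\Lambda_i)$, so $\Lambda$ is $\frac12$-Lipschitz.

Call $q$ *attainable* if $q\ge\xi$ for some $\xi\in\Xi$. We use two properties.

**(P1)** If $q$ is attainable, then $\pi(q)\le q$.

Indeed, with unnormalized weights $\exp(-q_i)$, the optimal first-stage value is at most 1.

**(P2)** Let $\xi,b\in\Xi$ and $q\ge\xi$. If $b_i<q_i$ whenever $\xi_i=q_i$, then $q-te$ is attainable for some $t>0$.

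Indeed, $(1-\theta)\exp(\xi)+\theta\exp(b)<\exp(q)$ for small $\theta>0$, and $Z$ is convex.

The first lemma shows how to sample a rectangle with unequal sides.

**Lemma 5.1.** *Let $Q\subset R^k$ be an axis-parallel rectangle with sides $s_1,\dots,s_k\in(0,4L]$. Suppose that, for some real $t$, all of $Q-te$ lies within $2s_{\max}$ of a generated point $\xi$. Then a recentring procedure can obtain a uniform random point $q\in Q$ and generate $\pi(q)$, using at most*

$$C\,s_{\max}^{k-1}\,s_{\min}\Big/\prod_is_i$$

*draws in expectation. We call this a* probe *of $Q$ from $\xi$.*

**Proof.** The box $W=W(\Lambda(\xi),\min\{1,2s_{\max}\})$ contains $\Lambda(Q)$. Let $q$ be uniform on $Q$, and let $s_l=s_{\min}$. Conditioning on $q_l$ shows that the vector of differences $(q_i-q_l)_{i\ne l}$ has density at most $s_{\min}/\prod_is_i$.

These differences are bounded by $17L$, and they determine $\Lambda(q)$ through a diffeomorphism onto the open simplex. Hence $\Lambda(q)$ has a density $f$ bounded by $H=Cs_{\min}/\prod_is_i$.

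Now use rejection sampling: draw $\lambda$ from $W$ and accept it with probability $f(\lambda)/H$. This takes $H|W|$ draws in expectation, and the accepted weight has density $f$. Finally, choose $q$ from its conditional distribution given $\Lambda(q)=\lambda$. The bound follows from (2.2). ∎

The next lemma is the main step. For each translate of a grid, convexity supplies a path of grid points leading to a better vector. Random draws cannot stay on one translate. They can, however, imitate all the paths at once, at an expected cost of at most one probe per grid cell.

**Lemma 5.2.** *Let $a\in R^k$, $\Delta>0$, and $0<s_i\le d_i\le4L$ for all $i$. Assume that*

(i) *every $\xi\in\Xi$ with $\xi\le a$ satisfies $\xi\ge a-d$;*

(ii) *some $b\in\Xi$ satisfies $b<a-\Delta e-s$;*

(iii) *a point $\xi^0\le a-s$ has been generated.*

*Then a recentring procedure can generate a point $\xi\le a-\Delta e$ with an expected number of draws at most*

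$$C\Bigl(\prod_i\frac{d_i}{s_i}\Bigr)\frac{s_{\max}^{k-1}\,s_{\min}}{\prod_is_i}.\tag{5.1}$$

**Proof.** Let $I$ be the set of integer vectors $n$ with $0\le n_i\le d_i/s_i$. Then $|I|\le2^k\prod_i(d_i/s_i)$. For $n\in I$ and $\zeta\in[0,1]^k$ put

$$q_i(n,\zeta)=a_i-s_i(n_i+\zeta_i).$$

As $\zeta$ varies, these points fill a rectangle, which we call *cell $n$*. Let $t(n,\zeta)$ be the largest $t$ for which $q(n,\zeta)-te$ is attainable.

*A path for each $\zeta$.* Every path starts at the cell $n^0$ given by

$$n_i^0=\lfloor(a_i-\xi_i^0)/s_i\rfloor-1 .$$

By (i) and (iii), $n^0\in I$. Moreover $\xi^0\le q(n^0,\zeta)\le\xi^0+2s$. Thus $t(n^0,\zeta)\ge0$, and cell $n^0$ can be probed from $\xi^0$.

Suppose the path has reached $n$, with $t=t(n,\zeta)\ge0$. Let $\xi=\pi(q(n,\zeta))$. By (P1),

$$\xi\le q(n,\zeta)-te\le a-te.$$

If $t\ge\Delta$, the path ends, and $\xi$ is a point of the required kind. Otherwise put

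$$\nu_i=(a_i-t-\xi_i)/s_i-\zeta_i,\qquad n_i'=\max\{0,\lceil\nu_i\rceil-1\}.$$

We have $\nu_i\ge n_i\ge0$, and $\nu_i\le d_i/s_i$ by (i). So $n'\in I$, and we take it as the next cell of the path. Observe that

$$q_i(n',\zeta)-t-\xi_i=s_i(\nu_i-n_i')\in[0,s_i].$$

Consequently cell $n'$ can be probed from $\xi$.

The last difference vanishes only if $\nu_i=n_i'=0$. In that case $q_i(n',\zeta)-t>a_i-s_i-\Delta>b_i$. By (P2), $t(n',\zeta)>t$. The path therefore never repeats a cell, and it must end.

*The procedure.* Let $V_n$ be the set of $\zeta$ whose path visits $n$, and let $\mu(n)$ be its measure.

*Step A.* Set $n=n^0$ and $\xi=\xi^0$.

*Step B.* Probe cell $n$ from $\xi$ until the point $q(n,\zeta)$ obtained has $\zeta\in V_n$.

*Step C.* Set $\xi=\pi(q(n,\zeta))$. If the path of $\zeta$ ends at $n$, stop. Otherwise replace $n$ by its successor on that path and go to Step B.

*The cost.* We count visits by an occupation-measure argument, familiar from Markov decision processes [3]. The accepted $\zeta$ is uniform on $V_n$. So the cells visited form, almost surely, a Markov chain on $\{n\mid\mu(n)>0\}$ with substochastic transition matrix

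$$P(n,n')=\frac{|\{\zeta\in V_n\mid n'\text{ follows }n\text{ on the path of }\zeta\}|}{\mu(n)}.$$

All paths start at $n^0$ and repeat no cell. Therefore

$$\mu(n')=1_{\{n'=n^0\}}+\sum_n\mu(n)P(n,n').$$

Iterating gives $\mu(n)\ge\sum_{j\ge0}P^j(n^0,n)$. That is, the expected number of visits to $n$ is at most $\mu(n)$. Each visit takes $1/\mu(n)$ probes in expectation, so the expected total is at most $|I|$ probes. In particular, the procedure stops almost surely.

Lemma 5.1 bounds the expected cost of each probe given the past, and (5.1) follows. ∎

**Theorem 5.3.** *Let $Z$ be convex, let $\eta>0$, and use the lexicographic program. For every $y\in N$ and every $\varepsilon\in(0,\frac12]$ there is a recentring procedure, depending on $Z$, $y$ and $\varepsilon$, that generates a vector $z\ge y-\varepsilon e$ after at most $C\varepsilon^{-\gamma}$ draws in expectation.*

If $y$ maximizes an admissible utility, such a $z$ is $\varepsilon$-optimal. The theorem thus matches Corollary 4.4.

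**Proof.** Put $\bar\xi=\ln(z^*-y)$. For $0<g\le3L$ define

$$d_i(g)=\max\{\bar\xi_i+g-\xi_i\mid\xi\in\Xi,\ \xi\le\bar\xi+ge\}.$$

Then $g\le d_i(g)\le4L$, and $d_i$ is nondecreasing in $g$.

Average the $k$ criterion vectors that attain these maxima, and let $b(g)\in\Xi$ correspond to the average. Then

$$\exp b_i(g)\le\exp(\bar\xi_i+g)\Bigl(1-\frac{1-\exp(-d_i(g))}{k}\Bigr).$$

Taking logarithms and using the concavity of $1-\exp(-d)$ on $[0,4L]$, we obtain

$$b(g)\le\bar\xi+ge-3\omega\,d(g),\qquad\text{where }\ \omega=\frac{1-\exp(-4L)}{12kL}<\frac13.\tag{5.2}$$

Let $g_j=(1+\omega)^j\varepsilon/4$, and let $J$ be the least index with $g_J\ge2L$. Then $J\ge1$ and $g_J\le3L$. For $1\le j\le J$ put $d^j=d(g_j)$, and let $\ell_j$ be the $(\gamma+1)$th largest component of $d^j$. Define

$$s_i^j=\frac{\omega}{2j^2}\min\{d_i^j,\ell_j\},\qquad a^j=\bar\xi+g_je-\sum_{l=1}^{j-1}s^l,\qquad\Delta_j=g_j-g_{j-1}.$$

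By the monotonicity of $d$, and since $d_i^j\ge g_j$,

$$\sum_{l=1}^js^l\le\omega d^j,\qquad\Delta_je\le\omega d^j.\tag{5.3}$$

We apply Lemma 5.2 to $(a^j,\Delta_j,s^j,d^j)$ for $j=J,J-1,\dots,1$. Condition (i) holds because $a^j\le\bar\xi+g_je$. Condition (ii) holds with $b=b(g_j)$, by (5.2) and (5.3). For $j=J$,

$$a^J-s^J\ge\bar\xi+\bigl(g_J-\omega(g_J+L)\bigr)e\ge\bar\xi+Le,$$

where we used $d_i^J\le g_J+L$. So the point generated by the first draw satisfies (iii). Each application supplies (iii) for the next, because

$$a^j-\Delta_je=a^{j-1}-s^{j-1}\qquad(j\ge2).$$

The last application generates $\xi\le\bar\xi+(\varepsilon/4)e$. Since deviations are at most 2, the corresponding vector satisfies $z\ge y-\varepsilon e$.

It remains to add the costs. Sort the components of $d^j$ as $d_{(1)}\ge\dots\ge d_{(k)}$. The bound (5.1) for stage $j$ becomes

$$Cj^{2k}\prod_{i=1}^{\gamma}\frac{d_{(i)}}{\ell_j}\prod_{i=\gamma+2}^{k-1}\frac{\ell_j}{d_{(i)}}.$$

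The second product has $k-\gamma-2\le\gamma$ factors. The cost of the stage is therefore at most

$$Cj^{2k}(4L/\ell_j)^\gamma(\ell_j/g_j)^\gamma\le Cj^{2k}(1+\omega)^{-j\gamma}\varepsilon^{-\gamma}.$$

Since $\gamma\ge1$, the sum over $j$ is at most $C\varepsilon^{-\gamma}$. ∎

## 6. Convergence factors

With a fixed convergence factor, even infinitely many iterations may fail to approach the optimum.

**Corollary 6.1.** *Fix $r\in(0,1)$ and a number $M$ of draws per iteration, and let iteration $t$ of a recentring procedure use width $r^{t-1}$. On problem (4.1), the probability of ever generating a vector $z$ with $\|z-y\|<c$ is at most*

$$\frac{CM\delta^\gamma\ln(1/\delta)}{1-r},$$

*which tends to zero with $\delta$.*

**Proof.** At most $1+\gamma\ln(1/\delta)/(1-r)$ iterations have width greater than $\delta^\gamma$. The remaining widths sum to at most $\delta^\gamma/(1-r)$. Let $T\to\infty$ in (4.6). ∎

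The next result identifies recentring as the source of the polynomial cost.

**Theorem 6.2.** *Let $Z$ be compact, let $\eta>0$, and use the lexicographic program. Suppose a box may be centred at any weight drawn earlier. Then a rule that knows $y\in N$ generates a vector $z\ge y-\varepsilon e$ after at most $C\log(1/\varepsilon)$ draws in expectation.*

**Proof.** At stage $j=0,1,\dots$ use width $2^{-j}$, and draw until a weight falls within $2^{-j-3}$ of $\lambda(y)$. Use that weight as the next centre. At each stage the box contains all the weights sought. By (2.2) and the estimate preceding it, each draw succeeds with probability at least $8^{1-k}/(k-1)!$. After $C\log(1/\varepsilon)$ stages, Lemma 2.1 applies. ∎

The rules in Theorems 5.3 and 6.2 know the optimum. For comparison, a standard random search argument gives a bound that uses only the decision-maker's selections.

**Theorem 6.3.** *Let $Z$ be convex, let $U$ be admissible, let $\eta>0$, and use the lexicographic program. In each iteration, centre at the defining weight of the current selection and make one draw at each width $2^{-j}$, $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$. Let the decision-maker keep the best of the new vectors and the current selection. Then an $\varepsilon$-optimal vector is selected after at most $C\varepsilon^{-(k-2)}\log(1/\varepsilon)$ draws in expectation.*

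**Proof.** Let the current selection $z$ have gap $g=U(y)-U(z)>\varepsilon$. Put $\Gamma(\theta)=\lambda(z+\theta(y-z))$ for $0\le\theta\le1$, and $D=\|\Gamma(1)-\Gamma(0)\|$.

Along the segment from $z$ to $y$, the vector $u/e^Tu$ moves on a line at a speed that varies by a bounded factor. The map from $u/e^Tu$ to the defining weight is bi-Lipschitz for $u\in[\eta,1+\eta]^k$. Hence

$$cD|\theta-\theta'|\le\|\Gamma(\theta)-\Gamma(\theta')\|\le CD|\theta-\theta'|.$$

By concavity and Lemma 2.1, there is a radius $d=cg$ such that every weight within $d$ of $\Gamma([\frac12,1])$ generates a vector with gap at most $3g/4$. This set of weights contains at least $c(1+D/d)$ disjoint balls of radius $d$ in $\bar\Lambda$, so it has measure at least $c(D+d)d^{k-2}$. It also lies within $C(D+d)$ of $\lambda(z)$.

Since $d\ge c\varepsilon$, one of the boxes used contains this set and has width at most $C(D+d)$. Each iteration therefore reduces the gap to $3g/4$ or less with probability at least $cg^{k-2}$. The gap never increases. Summing the expected waiting times over the ranges $(4/3)^j\varepsilon<g\le(4/3)^{j+1}\varepsilon$ gives $C\varepsilon^{-(k-2)}$ iterations. ∎

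For $k=3$ we have $k-2=\gamma$. With three objectives, the lower bound is thus attained up to a logarithmic factor without any knowledge of the optimum.

## 7. Example

For $k=3$, the objective coefficients of (4.1) are as follows. The six variables are nonnegative and sum to one.

| | $x_0$ | $x_1$ | $x_2$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|---|---|
| $z_1$ | $3/4$ | $3/4-2\delta$ | $3/4+\delta$ | 1 | 0 | 0 |
| $z_2$ | $3/4$ | $3/4+\delta$ | $3/4-2\delta$ | 0 | 1 | 0 |
| $z_3$ | $3/4$ | $7/8$ | $13/16$ | 0 | 0 | 1 |

The triangle $K$ is a nondominated facet with normal $(5,4,48\delta)$. It has width of order $\delta$, and the optimal vector $y$ is at its tip.

By Lemma 4.1(c), a draw gives a solution with $x_0>0$ only if $\lambda_1/\lambda_2=1+O(\delta)$. From a point of $K$, a box of width $h$ advances towards the tip by $O(h)$, with probability $O(\delta/h)$. The expected advance is $O(\delta)$ at every width.

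A drawn weight may come much closer to $\lambda(y)$ and still return a vector with $x_0=0$. The rule of Theorem 6.2 keeps such a weight as its centre. Recentring discards it.

## 8. Concluding remarks

As long as weights are drawn uniformly from boxes centred at defining weights, no change of convergence factor, filter or selection rule can improve on the order $\varepsilon^{-\lfloor(k-1)/2\rfloor}$ for linear problems. Theorem 5.3 shows that no larger exponent holds for this class of procedures. The lower bound proofs also apply unchanged to densities bounded by a constant multiple of the uniform one. They do not cover boxes with unequal sides or weights chosen deterministically.

The hard problems depend on $\varepsilon$, and the constants depend on $k$ and have not been optimized. The results therefore do not conflict with the favourable experience reported in [10]. For $k\ge4$, the best exponent for a rule that learns $U$ only from selections lies between $\lfloor(k-1)/2\rfloor$ and $k-2$. We have not determined it.
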